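\documentclass[11pt,runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}

\begin{document}

\title{Uniform-Price Mechanisms for Automated Market Makers:\\
Stronger Incentives with Randomness, and Logarithmic Approximation without It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniform-Price Mechanisms for AMMs}
\institute{}
\maketitle

\begin{abstract}
A batch auction that clears at one price can pass its net imbalance to an
automated market maker (AMM). In Peng's model of such auctions, the pool's
reserve product may not fall, and each user has a private unit value and a
private quantity in $[\underline q,\bar q]$. Chen and Peng showed that the
expected loss from the optimal trading volume $V^\ast$ can be held to
$O(\sqrt{\bar qV^\ast}+\bar q)$ under weak quantity incentive compatibility
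(WQIC). That notion allows both buyers and sellers to profit from overstating
their quantities.

We achieve expected volume
\[
  V^\ast-O(\sqrt{\bar qV^\ast})
\]
with stronger incentives. For every random seed, our uniform-price mechanism
is feasible, individually rational (IR), and WQIC; no buyer gains from any
misreport of value and quantity; and a seller can gain only by selling more
than she owns. The mechanism is therefore fully incentive compatible when
short sales are impossible. A loss of this order is unavoidable for feasible,
ex-post IR uniform-price mechanisms, even if all quantities are equal and
truthfulness is required only in expectation.

We also give a deterministic feasible, IR, and WQIC uniform-price mechanism
with volume at least $V^\ast/(2(1+\ln\gamma))-\frac72\bar q$, where
$\gamma=\bar q/\underline q$. No deterministic mechanism with these properties
has a ratio above $(1+\ln(1+\ln\gamma))/(1+\ln\gamma)$.
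\end{abstract}

\section{Introduction}

On a decentralized exchange, a trader's counterparty is often a pool of assets
run by an automated market maker (AMM). Each trade moves the pool's price, so
whoever orders the transactions of a block can profit at the traders' expense.
Clearing a whole batch at one price removes the advantage of going
first~\cite{budish}. The pool can take part in such a batch by absorbing the
difference between purchases and sales, provided that its reserve product does
not decrease~\cite{canidio,ramseyer}.

Peng~\cite{peng} turned this into a mechanism design problem. Every user has a
private unit value and a private quantity in $[\underline q,\bar q]$, and the
benchmark $V^\ast$ is the largest volume that can be executed at one price.
With $\gamma=\bar q/\underline q$, Peng showed that full incentive
compatibility (IC) limits the volume to an $O(1/\gamma)$ fraction of $V^\ast$.
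This motivated weak quantity incentive compatibility (WQIC), which protects
against false values and understated quantities. The main theorem
of~\cite{peng} is a randomized WQIC mechanism with expected volume
$\Omega(1/(1+\log\gamma)^2)V^\ast-O(\bar q)$. Chen and Peng~\cite{chenpeng}
then reduced the expected loss to $O(\sqrt{\bar qV^\ast}+\bar q)$ and proved
this order optimal under ex-post WQIC.

These results leave two questions. The first concerns incentives. The
$O(1/\gamma)$ bound rests on one kind of deviation, in which a seller sells
units she does not own and procures them cheaply elsewhere. WQIC gives up on
all overstatements, including those of buyers. Must the other overstatements
be tolerated to reach the optimal loss? The second question concerns
randomness, which both mechanisms use and which a blockchain does not supply
for free. How much volume can a deterministic rule guarantee?

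Each question has its own obstacle. The known way to reach the optimal loss is
to cancel the trades of users who could move the price, and cancellation
invites overstatement. Suppose that a buyer wants one unit and is queued
against two sellers of one unit each. If the first match is cancelled and the
second stands, she gets her unit only by asking for two. Closing the gap in
the queue is no immediate remedy, because a user's report affects which other
trades are cancelled and hence how far she advances. For a deterministic rule,
the obstacle is that the price has to reflect quantities, while no trading
user may worsen her price by revealing a larger quantity.

\paragraph{Contributions.}
First, we give a randomized uniform-price mechanism $M_R$ with
\[
  \E[V_{M_R}]\ge V^\ast-O(\sqrt{\bar qV^\ast}),
\]
uniformly in $\gamma$ and the number of users. For every seed, each user faces
a price and a quantity cap that her own report does not affect. As a result,
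$M_R$ is individually rational (IR) and WQIC, truthful reporting is dominant
for buyers, and a seller can gain only through a short sale. This adds a
guarantee against overstatement to the theorem of Chen and Peng at the same
order of loss. By Peng's $O(1/\gamma)$ bound, the exception for short sales
cannot be removed when $\gamma$ is large.

Second, we give a deterministic IR and WQIC uniform-price mechanism $M_D$ with
\[
  V_{M_D}\ge\frac{V^\ast}{2(1+\ln\gamma)}-\frac72\bar q .
\]
This removes both the randomness and one logarithmic factor from the main
theorem of~\cite{peng}.

Finally, we prove limits for feasible, ex-post IR uniform-price mechanisms. An
expected loss of $\Omega(\sqrt{\bar qV^\ast})$ is necessary for every
$\gamma\ge1$, even if only buyers' values need be truthful, and only in
expectation. Deterministic WQIC mechanisms cannot guarantee a ratio above
$(1+\ln(1+\ln\gamma))/(1+\ln\gamma)$. Hence the ratio of $M_D$ is optimal up
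to a factor $O(\log\log\gamma)$ as $\gamma$ grows, and a ratio independent of
$\gamma$ requires randomness.

\section{Related Work}

The closest work is that of Chen and Peng~\cite{chenpeng}. Their mechanism
chooses a price from randomly weighted orders and a randomly rounded
imbalance, matches users in priority order, and cancels each match that fails
a certification test. We take from them the closed form of the benchmark and
the design of the price score. In particular, Lemma~\ref{lem:stable} is a
version of their Lemma~4.1. What is new in $M_R$ is the division of users into
roles, an imbalance estimate that a whole block of users can barely move, and
a two-stage matching in which cancellations do not reward overstatement. Their
lower bound, which holds at $\gamma=4$, assumes WQIC for every seed; ours
needs neither private quantities nor per-seed incentives. They also give
explicit constants and a near-linear implementation, which we do not attempt
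for $M_R$.

Several of our tools come from prior-free auctions. Random sampling goes back
to Goldberg, Hartline, and Wright~\cite{ghw}, consensus by random rounding to
Goldberg and Hartline~\cite{consensus}, and cross-checking to Ha and
Hartline~\cite{ha}. Goldberg and Hartline~\cite{envyfree} showed that truthful
single-price auctions cannot be constant-competitive in revenue. The step of
raising a winner's report while the price stays low, which drives our
deterministic impossibility, is familiar from that literature. Two further
ingredients are standard elsewhere. Estimating a total from the number of
empty blocks is the linear counting of Whang, Vander-Zanden, and
Taylor~\cite{whang}, and our count of pivotal users is a leave-one-out
computation as in the theory of algorithmic stability~\cite{bousquet}.

Among double auctions, MUDA~\cite{muda} is truthful for multi-unit traders and
rations them by priority, but its two halves trade at different prices.
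McAfee~\cite{mcafee} and Segal-Halevi, Hassidim, and Aumann~\cite{sbba} price
unit traders by orders that do not trade, and $M_D$ does the same. It measures
a set of orders by the single-price benchmark of~\cite{ghw}, applied to
quantities in place of bids, and it shares a target equally in the manner of
Moulin and Shenker~\cite{moulin}.

A separate line of work studies AMM mechanisms under local efficiency
conditions and richer attacks, such as submitting several
orders~\cite{chan,trilemma,tight}. Our users submit one order each, so those
results are not comparable with ours. The model of Zhang et al.~\cite{tight}
gives utility $-\infty$ to a user who sells more than she owns. If sellers are
treated in that way here, $M_R$ is fully IC.

\section{The model}

We work in the model of~\cite{peng}. A pool holds reserves $x_0,y_0>0$ of a
traded asset and a numeraire. We write $(y)_+=\max\{y,0\}$.

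\paragraph{Users.}
There are $N\ge1$ users, each publicly known to be a buyer or a seller. A user
has a private type $(v,q)$ and reports an order $(\hat v,\hat q)$, both in
$[0,\infty)\times[\underline q,\bar q]$, where $\underline q>0$. We call
$\hat v$ her limit and put $\gamma=\bar q/\underline q$. Trading $z$ units at
price $\pi$ gives utility
\begin{equation}\label{eq:utility}
\begin{aligned}
 &(v-\pi)\min\{z,q\}-\pi(z-q)_+ &&\text{to a buyer},\\
 &(\pi-v)\min\{z,q\}+(\pi-\lambda v)(z-q)_+ &&\text{to a seller}.
\end{aligned}
\end{equation}
Here $\lambda\ge1$ is the seller's public penalty factor for units she does
not own.

\paragraph{Mechanisms and feasibility.}
A deterministic uniform-price mechanism maps the orders to a price $\pi\ge0$
and allocations $z_k$. Let $Q_B$ and $Q_S$ be total purchases and sales, and
let $d=Q_B-Q_S$. The outcome is feasible if $0\le z_k\le\hat q_k$ for every
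user and the new reserves $(x_0-d,\,y_0+\pi d)$ are non-negative with product
at least $x_0y_0$. Expanding the product shows that the reserve condition is
\[
 -c(\pi)\le d\le a(\pi),\qquad
 a(p)=(x_0-y_0/p)_+,\qquad c(p)=(y_0/p-x_0)_+,
\]
with $a(0)=0$ and $c(0)=\infty$. At most one of $a(p)$ and $c(p)$ is positive.

\paragraph{Incentives.}
Fix a user of type $(v,q)$ and the other orders, and let $u(\hat v,\hat q)$ be
her utility from a report. Each condition below is imposed for all such
choices. IR means $u(v,q)\ge0$. Full IC means $u(\hat v,\hat q)\le u(v,q)$ for
all reports.

\begin{definition}[WQIC~\cite{peng}]
A deterministic mechanism is WQIC if
$u(\hat v,\hat q)\le\max\{u(v,\hat q),0\}$ for all reports, and
$u(v,\hat q)\le u(v,q)$ whenever $\hat q\le q$.
\end{definition}

\begin{definition}[Covered IC]
A deterministic mechanism satisfies covered IC if $u(\hat v,\hat q)\le u(v,q)$
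for every report of a buyer, and for every report of a seller under which she
sells at most $q$ units.
\end{definition}

Covered IC applies to a seller's overstatements too, as long as the resulting
sale is covered by her supply. It coincides with full IC when sellers cannot
deliver more than they own. A randomized mechanism draws a seed independently
of the reports and runs a deterministic mechanism. It has a property
\emph{ex post} if it has the property for every seed.

\paragraph{Benchmark.}
The volume of an outcome is $V=Q_B+Q_S$. The benchmark $V^\ast$ is the largest
volume of a feasible outcome in which every trading buyer has limit at least
$\pi$ and every trading seller has limit at most $\pi$.

In the constructions and proofs we choose units so that $\bar q=1$. For
$D,S,A,C\ge0$, the totals
\begin{equation}\label{eq:totals}
 Q_B=\min\{D,S+A\},\qquad Q_S=\min\{S,D+C\}
\end{equation}
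satisfy $-C\le Q_B-Q_S\le A$, and their sum is
\[
 \Phi(D,S,A,C)=\min\{D+S,\ 2D+C,\ 2S+A\}.
\]
No totals with $Q_B\le D$, $Q_S\le S$, and $-C\le Q_B-Q_S\le A$ have a larger
sum. The best volume at price $p$ is thus $\Phi$ evaluated at the demand, the
supply, $a(p)$, and $c(p)$~\cite{chenpeng}.

\paragraph{Virtual orders and cuts.}
We represent the pool by \emph{virtual orders} of quantity one. For
$h=1,\dots,N$ there is a virtual buy order with limit $y_0/(x_0+h)$ and, if
$h<x_0$, a virtual sell order with limit $y_0/(x_0-h)$. The words user, buyer,
and seller never refer to virtual orders.

To resolve ties, give the buy orders fixed distinct labels in $\{1,\dots,2N\}$
and the sell orders fixed distinct labels in $\{-2N,\dots,-1\}$. The
\emph{key} of an order is the pair (limit, label). A \emph{cut} is a pair
$\chi\in[0,\infty)\times\{-2N-1,\dots,2N+1\}$, and its first coordinate is its
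price $p(\chi)$. Pairs are compared lexicographically. A buy order
\emph{accepts} $\chi$ if its key is at least $\chi$, and a sell order accepts
$\chi$ if its key is at most $\chi$.

The cuts split into finitely many intervals on which the set of accepting
orders is constant. Each interval has a least element, and consecutive
intervals differ in one order. Let $D(\chi)$ and $S(\chi)$ be the quantities
of accepting buyers and sellers. Let $C(\chi)$ and $A(\chi)$ be the numbers of
accepting virtual buy and sell orders. Put
\[
 F(\chi)=\Phi\bigl(D(\chi),S(\chi),A(\chi),C(\chi)\bigr),\qquad
 K=\max_\chi\min\{D(\chi)+C(\chi),\,S(\chi)+A(\chi)\}.
\]

\begin{lemma}\label{lem:cuts}
The following statements hold.
\begin{enumerate}
\item At every cut, $A\le a(p(\chi))$, $C\le c(p(\chi))$, and
$\min\{D+C,S+A\}\le F\le2\min\{D+C,S+A\}$.
\item $K\le\max F\le V^\ast\le\max F+1\le2K+1$.
\item Some maximizer $\chi^\ast$ of $F$ has
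$D(\chi^\ast)\le K+1$ and $S(\chi^\ast)\le K+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
At the cut $(p,0)$ all orders with limit $p$ accept, and we have
$A=\min\{N,\lfloor a(p)\rfloor\}$ and $C=\min\{N,\lfloor c(p)\rfloor\}$. Other
cuts of price $p$ are accepted by a subset of these orders. The bounds on $F$
in part~1 follow from its formula, since $A=0$ or $C=0$. Truncating $a(p)$ and
$c(p)$ at $N$ does not change $\Phi$, because $D+S\le N$, and rounding them
down costs at most one. This gives part~2.

For part~3, take a maximizer with $D>K+1$ and move up through the intervals
until $D\le K+1$ for the first time. Every cut visited has $D>K$, hence
$S+A\le K$, hence $F=2S+A$. This expression does not decrease along the way,
so the last cut is as required. The case $S>K+1$ is symmetric.
\qed
\end{proof}

\section{Our mechanisms}

The randomized mechanism $M_R$ first sacrifices a small pilot sample to learn
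the scale of the market. It then gives each remaining user one of three roles.
\emph{Counters} estimate the imbalance between the two sides, and
\emph{voters} select the price given that estimate. \emph{Passive} users have
no influence on the price and serve as counterparties for everyone else. All
three roles trade. The random draws below are mutually independent.

\paragraph{$M_R$: The pilot.}
Every order, virtual or not, draws $t_k$ uniformly from $(0,1)$. For an
integer $\nu\ge1$, let $Z_\nu$ be the set of orders with $t_k\le1/\nu$, and
let $K_\nu$ be the value of $K$ computed from $Z_\nu$ alone. Let $r$ be the
largest $\nu$ with $K_\nu\ge\nu$, or $r=1$ if there is none.

The users in $Z_r$ form the \emph{pilot} and do not trade. All virtual orders
remain available. The \emph{window} $\W$ is the set of cuts at which the
accepting pilot buyers have quantity at most $2r$, and so do the accepting
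pilot sellers. If $\W$ is empty, nobody trades. A user outside the pilot is
\emph{relevant} if she accepts some cut in $\W$. Set
\[
 \eta=1/200,\qquad n=\lceil r^2/50\rceil,\qquad m=n/\eta .
\]

\paragraph{$M_R$: Pricing.}
Each user outside the pilot is a counter with probability $\eta$, a voter with
probability $\eta$, and passive otherwise. Each side has $n$ \emph{blocks},
and a counter joins a uniformly random block on her side. A counter or voter
$k$ draws $U_k$ uniformly from $(0,1)$. She is \emph{marked} if she is
relevant and $U_k\le\hat q_k$.

Let $e_B$ be the fraction of buyer blocks with no marked counter, and put
$\tilde W_B=-m\ln\max\{e_B,1/4\}$. Define $\tilde W_S$ in the same way. With
$U$ uniform on $(0,1)$, the rounded imbalance is
\[
 \theta=\sqrt m\,
 \bigl\lfloor(\tilde W_B-\tilde W_S)/\sqrt m+U\bigr\rfloor .
\]
Let $\tilde R_B(\chi)$ be $1/\eta$ times the number of marked buyer voters who
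reject $\chi$, and define $\tilde R_S(\chi)$ in the same way. The
\emph{clearing cut} $\hat\chi$ is the least minimizer over $\W$ of
\begin{equation}\label{eq:score}
 \Lambda(\chi)=\max\bigl\{\tilde R_B(\chi)+\tilde R_S(\chi),\
 2\tilde R_B(\chi)-C(\chi)-\theta,\
 2\tilde R_S(\chi)-A(\chi)+\theta\bigr\}.
\end{equation}
The price is $p(\hat\chi)$. Only orders that accept $\hat\chi$ take part in
the matching, and in the matching $A$ and $C$ denote their values at
$\hat\chi$.

\paragraph{$M_R$: Approval and groups.}
A block is \emph{approved} if, with the other blocks held fixed, $\theta$ is
the same whether or not this block contains a marked counter. A counter is
approved if her block is. For a voter $k$, let $\hat\chi_{-k}$ be the clearing
cut obtained by treating her as unmarked. She is approved if
$\hat\chi_{-k}=\hat\chi$. In particular, unmarked voters are approved.

On each side, arrange the accepting counters and voters in a sequence of
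nonempty \emph{groups}. First come the counters, one group per block, in the
order of the blocks. Then come the voters in label order, with a new group
starting after each marked voter. Members of a group are ordered by label. The
approved members of every group form a prefix of it.

\paragraph{$M_R$: First matching stage.}
List the accepting passive sellers in label order, followed by the accepting
virtual sell orders. Process the buyer groups in sequence as follows.
\begin{enumerate}
\item Let $w$ be the total quantity of the group, \emph{including its
unapproved members}. The group removes from the list the shortest prefix of
quantity at least $w$, or the whole list if there is no such prefix.
\item The approved members and the removed orders trade the smaller of their
two total quantities. Each side is filled in order.
\item If the group has an unapproved member, the sellers it removed are
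\emph{closed}.
\end{enumerate}
Process the seller groups symmetrically, against the passive buyers and the
virtual buy orders.

\paragraph{$M_R$: Second matching stage.}
An accepting passive user is \emph{open} if she has not been closed. Let
$Q_B^1$ and $Q_S^1$ be the users' purchases and sales in the first stage. Let
$D^\circ$ be $Q_B^1$ plus the unfilled quantity of the open buyers, and define
$S^\circ$ in the same way. Fill the open users further, in label order, until
\[
 Q_B=\min\{D^\circ,S^\circ+A\},\qquad Q_S=\min\{S^\circ,D^\circ+C\}.
\]
The pool absorbs the final difference. Appendix~\ref{app:example} works
through both stages on a small market.

\paragraph{$M_D$: Deterministic clearing.}
For a set $X$ of orders, let $N_X(\tau)$ be the number with quantity at least
$\tau$. The \emph{strength} of $X$ is
\[
 \sigma(X)=\max_{\tau>0}\ \tau N_X(\tau).
\]
Sort all orders, including the virtual ones, by increasing key as
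$o_1,\dots,o_J$. For $0\le j\le J$, let $\mathsf S_j$ be the sell orders among
$o_1,\dots,o_j$, and let $\mathsf B_j$ be the buy orders among
$o_{j+1},\dots,o_J$. The sequence
\[
 H_j=\sigma(\mathsf S_j)-\sigma(\mathsf B_j)
\]
is nondecreasing, with $H_0<0\le H_J$. Let $j$ be the unique index with
$H_{j-1}<0\le H_j$. The order $o_j$ is \emph{marginal}: its limit is the
price, and it does not trade. Set
\[
 T=\bigl(\min\{\sigma(\mathsf B_j),\sigma(\mathsf S_{j-1})\}-2\bigr)_+ .
\]
If $T=0$, nobody trades. Otherwise, for each
$X\in\{\mathsf B_j,\mathsf S_{j-1}\}$, let $\tau_X$ be the \emph{largest}
$\tau$ with $\tau N_X(\tau)\ge T$. The orders in $X$ with quantity at least
$\tau_X$ share $T$ units equally. The pool executes the shares of the virtual
orders.

\section{Analysis}

We check feasibility first. We then state the incentive and volume guarantees
and explain why they hold, deferring the complete proofs to the appendix.
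Neither mechanism uses the penalty factors.

\begin{theorem}[Feasibility and IR]\label{thm:feasible}
The mechanism $M_D$ and every realization of $M_R$ are feasible, IR, and
uniform-price.
\end{theorem}

\begin{proof}
In the first stage of $M_R$, every trade is balanced once virtual orders are
counted, so $-C\le Q_B^1-Q_S^1\le A$. Hence
$Q_B^1\le\min\{D^\circ,S^\circ+A\}\le D^\circ$, and similarly for sellers. The
second stage can therefore reach its targets without exceeding any reported
quantity. By~\eqref{eq:totals} and Lemma~\ref{lem:cuts}, the pool can absorb
the final difference.

In $M_D$, each share is $T/N_X(\tau_X)\le\tau_X$ and so fits in the reported
quantity. Both sides trade $T$ units, and all trading orders accept the cut
given by the key of $o_j$. Thus $-C\le Q_B-Q_S\le A$ at that cut, and
Lemma~\ref{lem:cuts} applies again.

Both mechanisms fill users only at a common price that respects their limits,
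and only up to their reported quantities. This gives IR.
\qed
\end{proof}

\begin{theorem}[Incentives]\label{thm:ic}
The mechanism $M_R$ satisfies ex-post covered IC and ex-post WQIC. For every
seed, a deviation can be profitable only for a seller who thereby sells more
than her supply at a price above her procurement cost $\lambda v$. The
mechanism $M_D$ satisfies WQIC.
\end{theorem}

For $M_R$ we show that each user receives the smaller of her reported quantity
and a fixed cap, at a fixed price. A counter or voter can influence who else
is approved. This does not affect her cap, because groups remove
counterparties according to their full quantities. A passive user meets at
most one group, whose cancelled members come last, so there is nothing to
reach beyond a cancellation. Her report can affect which counterparties later
groups receive, but only in the range where she is already filled completely.

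For $M_D$, only the largest orders trade, and the strength of their side is
attained at a threshold that they already meet. Raising one of their
quantities changes neither the strength nor the price.

\begin{theorem}[Volume of $M_R$]\label{thm:random}
There is an absolute constant $c_0$ such that, on every instance,
\[
 \E[V_{M_R}]\ge V^\ast-c_0\sqrt{\bar qV^\ast}.
\]
\end{theorem}

When short sales are impossible, truthful reporting is dominant by
Theorem~\ref{thm:ic}, and this becomes an equilibrium guarantee relative to
the true types. The proof shows that the pilot usually returns a value $m$ of
order $V^\ast$ and a window that contains an optimal cut. The following lemma
then carries the main estimate.

\begin{lemma}[Guarantee after the pilot]\label{lem:core}
Condition on the pilot draws. Let $F'$ be the function $F$ with the pilot
users deleted, and let $W_B$ and $W_S$ be the quantities of the relevant
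buyers and sellers. Suppose that $W_B,W_S\le m$ and that some
$\chi^\ast\in\W$ has $F'(\chi^\ast)\ge m/6$. Then
$\E[V_{M_R}]\ge F'(\chi^\ast)-O(\sqrt m)$.
\end{lemma}

\begin{theorem}[Volume of $M_D$]\label{thm:det}
On every instance,
\[
 V_{M_D}\ge\frac{V^\ast}{2(1+\ln\gamma)}-\frac72\bar q .
\]
\end{theorem}

The logarithm enters because the strength of a set of orders is within a
factor $1+\ln\gamma$ of its total quantity. The randomized bound
of~\cite{peng} is $V^\ast/(6L^2)-\frac83\bar q$, where
$L=\max\{1,\lceil\log_2\gamma\rceil\}$. Since $2(1+\ln\gamma)\le4L^2$,
Theorem~\ref{thm:det} exceeds that bound whenever the latter is positive.
Theorem~\ref{thm:ic} is proved in Appendix~\ref{app:ic}, and the volume bounds
in Appendix~\ref{app:volume}.

\section{Why the Remaining Losses Are Needed}

The exception for short sales in Theorem~\ref{thm:ic} is forced for large
$\gamma$. Peng~\cite{peng} proved that every feasible, ex-post IR
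uniform-price mechanism that is fully IC in expectation for the
utilities~\eqref{eq:utility} has expected volume at most $3V^\ast/\gamma$ on
instances with $V^\ast/\bar q$ arbitrarily large.

The square-root loss in Theorem~\ref{thm:random} is also forced, and private
quantities are not needed to force it.

\begin{theorem}[Square-root loss]\label{thm:sqrt}
Fix any $\gamma\ge1$. Consider a randomized uniform-price mechanism that is
ex-post feasible and ex-post IR, and in which a buyer who reports her true
quantity maximizes her expected utility by reporting her true value. There are
instances with all quantities equal to $\bar q$ and with $V^\ast/\bar q$
arbitrarily large on which
\[
 \E[V]\le V^\ast-\tfrac18\sqrt{\bar qV^\ast}.
\]
\end{theorem}

In these instances a low price lets all buyers trade with the pool, while a
high price lets the high-value buyers trade with sellers. As the number of
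high-value buyers grows, the mechanism must switch from the first price to the
second. A slow switch often picks the wrong price. A fast switch tempts
high-value buyers to bid low, and deterring them costs volume.

\begin{theorem}[Deterministic upper bound]\label{thm:detupper}
Fix $\gamma\ge1$, $\alpha\in(0,1]$, and $\beta\ge0$. Suppose that a
deterministic feasible, IR, and WQIC uniform-price mechanism has
$V\ge\alpha V^\ast-\beta\bar q$ on all instances with
$\bar q/\underline q=\gamma$. Then $\alpha(1+\ln\gamma)\le1+\ln(1/\alpha)$,
and hence
\[
 \alpha\le\frac{1+\ln(1+\ln\gamma)}{1+\ln\gamma}.
\]
\end{theorem}

The constant $\beta$ may depend on $\gamma$, and the mechanism need not be
anonymous. The proof repeatedly enlarges the smallest trading buyer. WQIC
keeps the price low throughout, while the demand at a higher price grows.
Both theorems are proved in Appendix~\ref{app:upper}.

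\section{Conclusion}

The optimal order of volume loss at a uniform price is compatible with much
more than WQIC. Every misreport can be made unprofitable for every seed, apart
from the short sales behind Peng's impossibility theorem. Without randomness,
WQIC still permits a logarithmic approximation, but no ratio independent of
$\gamma$.

Several questions remain. Our deterministic bounds differ by a factor of order
$\log\log\gamma$, and we do not know the best deterministic ratio under
covered IC. The constant in Theorem~\ref{thm:random} is large, so that theorem
is informative only in thick markets. Finally, our guarantees concern one user
changing one order. They do not address coalitions or false identities.

\appendix

\section{An Example of the Two Matching Stages}\label{app:example}

Suppose that $A=C=0$ and that there are no seller groups. There are three
buyer groups. The first is an approved buyer of quantity $0.6$. The second is
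an approved buyer of quantity $0.2$ followed by an unapproved buyer of
quantity $0.7$. The third is an approved buyer of quantity $0.5$. Four passive
sellers have quantities $1$, $0.5$, $0.8$, and $0.9$, and one passive buyer
has quantity $0.6$.

The first group removes seller~1 and buys $0.6$. The second group has total
quantity $0.9$, so it removes sellers~2 and~3. It buys only $0.2$, from
seller~2, and both sellers are closed. The third group removes seller~4 and
buys $0.5$. In the second stage the passive buyer receives $0.6$, of which
seller~1 supplies $0.4$ and seller~4 supplies $0.2$.

With the other orders fixed, seller~2 sells $\min\{\hat q,0.2\}$ and seller~4
sells $\min\{\hat q,0.7\}$, whatever quantity $\hat q$ she reports. The third
group would meet seller~4 even if the second group were fully approved.

\section{Proof of Theorem~\ref{thm:ic}}\label{app:ic}

Throughout this appendix, fix the seed, a user $k$, and the other orders.

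\begin{lemma}\label{lem:stable}
If $k$ is a voter and accepts $\hat\chi_{-k}$, then $\hat\chi=\hat\chi_{-k}$.
\end{lemma}

\begin{proof}
Marking $k$ does not lower the score~\eqref{eq:score} at any cut, and it
leaves the score unchanged at the cuts she accepts. The least minimizer
therefore remains the least minimizer.
\qed
\end{proof}

\begin{lemma}[Fixed offers]\label{lem:offer}
In $M_R$ there are a cut $\chi_k$ and a cap $\kappa\ge0$, neither depending on
the report of $k$, with the following property. She trades
$\min\{\hat q_k,\kappa\}$ if her report accepts $\chi_k$, and nothing
otherwise. Whenever she trades, the price is $p(\chi_k)$.
\end{lemma}

\begin{proof}
If $k$ is in the pilot under every report, take $\kappa=0$. Otherwise some
report gives $t_k>1/r$. Then $r>1$, and the samples $Z_\nu$ with $\nu\ge r$ do
not contain her. These samples determine $r$ and $\W$. Hence the pilot, the
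window, and all roles and blocks are the same under every report. If $\W$ is
empty, take $\kappa=0$.

\emph{Counters and voters.}
Suppose that $k$ is a counter. Approval of her block depends only on the other
blocks. If it is not approved, take $\kappa=0$. If it is approved, then
$\theta$ and hence $\hat\chi$ do not depend on her report, and we put
$\chi_k=\hat\chi$.

Suppose that $k$ is a voter, and put $\chi_k=\hat\chi_{-k}$, which does not
depend on her report. If she accepts $\chi_k$, then $\hat\chi=\chi_k$ by
Lemma~\ref{lem:stable}, and she is approved. If she rejects $\chi_k$, then she
either rejects $\hat\chi$ or is unapproved, so she does not trade.

For both roles it remains to consider reports that accept $\chi_k$. Under
these reports she is approved and the clearing cut is $\chi_k$. The groups
before hers, and her predecessors in her own group, are determined by $\chi_k$
and the other orders. What the earlier groups remove from the list does not
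depend on approvals. So the quantity $G$ left on the list when her group is
reached does not depend on her report, and neither does the quantity $g$ of
her predecessors. Her predecessors are all approved. If the approved members
of her group have quantity $w'\ge g+\hat q_k$, the group trades
$\min\{w',G\}$. She receives $\min\{\hat q_k,(G-g)_+\}$, so we take
$\kappa=(G-g)_+$.

\emph{Passive users.}
By symmetry, let $k$ be a passive seller. The clearing cut, the groups, and
the approvals do not depend on her report. Put $\chi_k=\hat\chi$ and consider
reports that accept it. Whether a group removes her, which group does so, and
the quantity $g$ that this group removes ahead of her are determined by the
earlier sellers on the list.

If that group has an unapproved member, let $w'$ be the quantity of its
approved members. She sells $\min\{\hat q_k,(w'-g)_+\}$ and is closed, so we
take $\kappa=(w'-g)_+$.

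Otherwise let $\kappa_1=w-g$, where $w$ is the quantity of the group, or let
$\kappa_1=0$ if no group removes her. A report with $\hat q_k\le\kappa_1$ is
filled completely in the first stage. If no admissible quantity exceeds
$\kappa_1$, take $\kappa=\kappa_1$. If some do, then under all reports with
$\hat q_k>\kappa_1$ she sells $\kappa_1$ in the first stage, stays open, and
is the last order removed by her group, if she has one. These reports give
the same first-stage allocations and the same open users. In particular they
give the same $D^\circ$, the same $Q_S^1$, and the same unfilled quantity $g'$
of open sellers ahead of her. In the second stage she sells
$\min\{\hat q_k-\kappa_1,\kappa_2\}$, where
\[
 \kappa_2=(D^\circ+C-Q_S^1-g')_+ .
\]
Her total is thus $\min\{\hat q_k,\kappa_1+\kappa_2\}$ for every $\hat q_k$.
\qed
\end{proof}

Say that a limit \emph{beats} $\pi$ if it is strictly above $\pi$ for a buyer,
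or strictly below $\pi$ for a seller. Both mechanisms have the following
property.

\begin{lemma}\label{lem:persist}
In $M_R$ or $M_D$, suppose that $k$ trades $z>0$ at price $\pi$ under the
report $(\hat v,\hat q)$. Let $v'$ beat $\pi$, and let $q'\ge\hat q$. Under
$(v',q')$ she trades at least $z$ at price $\pi$, and exactly $z$ if
$q'=\hat q$.
\end{lemma}

\begin{proof}
For $M_R$ this follows from Lemma~\ref{lem:offer}. For $M_D$, let $o=o_j$ be
the marginal order, and let $X\in\{\mathsf B_j,\mathsf S_{j-1}\}$ contain $k$.
Since the sequence $H$ is always nondecreasing, $o$ stays marginal as long as
the two terms of $H$ adjacent to it are unchanged. The new key of $k$ lies on
the same side of $o$ as the old one. These two terms therefore involve the
same sets of orders as before, and they depend on $k$ only through $\sigma(X)$
and, if $o$ is on her side of the market, $\sigma(X\cup\{o\})$. If
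$q'=\hat q$, the outcome is unchanged.

Now let $q'>\hat q$. The count $N_X(\tau)$ changes only for
$\tau\in(\hat q,q']$, where it rises by one. Since $k$ was trading, such
$\tau$ satisfy $\tau_X<\tau\le1$, and so the old value of $\tau N_X(\tau)$ was
below $T$. The new value, even with $o$ added to $X$, is below
$T+2\le\sigma(X)$. Hence $\sigma(X)$ and $\sigma(X\cup\{o\})$ are unchanged,
and so are the marginal order and $T$.

The threshold $\tau_X$ either stays fixed or rises to a point of
$(\hat q,q']$. In both cases the new set of trading orders in $X$ contains $k$
and is contained in the old one. Her equal share of $T$ does not decrease.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ic}]
Let $k$ have type $(v,q)$. We first prove WQIC for both mechanisms. If a
report $(\hat v,\hat q)$ gives positive utility at price $\pi$, then $v$ beats
$\pi$ by~\eqref{eq:utility}. By Lemma~\ref{lem:persist}, the report
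$(v,\hat q)$ gives her the same trade. This is the first WQIC condition. If
$\hat q\le q$ and $(v,\hat q)$ gives positive utility $|v-\pi|z$, then the
truthful report gives $|v-\pi|z'$ for some $z'\in[z,q]$, by the same lemma. If
$(v,\hat q)$ gives non-positive utility, the second condition follows from IR.

For $M_R$, take the offer of Lemma~\ref{lem:offer} and put $p=p(\chi_k)$.
Truthful reporting gives a buyer $(v-p)_+\min\{q,\kappa\}$ and a seller
$(p-v)_+\min\{q,\kappa\}$. Every report results in a trade of some
$z\in[0,\kappa]$ at price $p$. The first term of~\eqref{eq:utility} is
therefore at most the truthful utility. The second term is never positive for
a buyer, and for a seller it is positive only if $z>q$ and $p>\lambda v$.
\qed
\end{proof}

\section{Proofs of Theorems~\ref{thm:random} and~\ref{thm:det}}
\label{app:volume}

All constants hidden in $O(\cdot)$ are absolute. Rank buy orders by decreasing
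key and sell orders by increasing key. On either side, the orders accepting a
cut form an initial segment, and the others form a final segment. We use
Doob's $L^2$ maximal inequality in the following form: for independent
centered random variables $Y_1,\dots,Y_s$,
\begin{equation}\label{eq:doob}
 \E\max_{j\le s}\Bigl|\sum_{i\le j}Y_i\Bigr|
 \le2\Bigl(\sum_{i\le s}\operatorname{Var}Y_i\Bigr)^{1/2}.
\end{equation}

\begin{proof}[of Lemma~\ref{lem:core}]
\emph{The imbalance estimate.}
A relevant buyer $i$ is a marked counter in a given block with probability
$\eta\hat q_i/n=\hat q_i/m$. The block thus has no marked counter with
probability $\bar e=\prod_i(1-\hat q_i/m)$, where $i$ ranges over the relevant
buyers. Two given blocks both have none with probability
$\prod_i(1-2\hat q_i/m)\le\bar e^2$. Hence $e_B$ has mean $\bar e$ and
variance at most $1/(4n)$.

We have $m\ge200$, and $0\le-\ln(1-y)-y\le y^2$ for $0\le y\le1/2$. Therefore
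\[
 0\le-m\ln\bar e-W_B\le\frac1m\sum_i\hat q_i^{\,2}\le1 .
\]
In particular $\bar e\ge\exp(-1-1/m)>1/4$. The map
$y\mapsto-m\ln\max\{y,1/4\}$ is $4m$-Lipschitz, so
$\E|\tilde W_B-W_B|\le1+2m/\sqrt n=O(\sqrt m)$. The same holds for sellers.
Rounding adds at most $\sqrt m$, which gives
\begin{equation}\label{eq:theta}
 \E|\theta-(W_B-W_S)|=O(\sqrt m).
\end{equation}

\emph{The clearing cut.}
For $\chi\in\W$, let $R_B(\chi)$ and $R_S(\chi)$ be the quantities of the
relevant buyers and sellers who reject $\chi$. The accepting quantities
outside the pilot are $W_B-R_B$ and $W_S-R_S$. Thus, on $\W$,
\[
 W_B+W_S-F'=\max\{R_B+R_S,\ 2R_B-C-(W_B-W_S),\ 2R_S-A+(W_B-W_S)\}.
\]
The score $\Lambda$ is this expression with $R_B$, $R_S$, and $W_B-W_S$
replaced by their estimates. Relevant users are marked voters independently,
with probabilities $\eta\hat q_k$. By~\eqref{eq:doob},
$\E\max_\W|\tilde R_B-R_B|\le2\sqrt{m/\eta}$, and the same holds for sellers.
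Together with~\eqref{eq:theta}, this shows that
$\varepsilon=\max_\W|\Lambda-(W_B+W_S-F')|$ has mean $O(\sqrt m)$. Since
$\hat\chi$ minimizes $\Lambda$,
\begin{equation}\label{eq:nearopt}
 F'(\hat\chi)\ge F'(\chi^\ast)-2\varepsilon .
\end{equation}

\emph{Unapproved voters.}
Let $P$ be the number of unapproved voters who accept $\hat\chi$. For this
step, condition on the set of counters, on their blocks and marks, and on $U$.
Then $\theta$ is fixed. For each relevant user $k$ who is not a counter, let
$\xi_k$ indicate that she is a marked voter, and let $f_k(\chi)$ indicate that
she accepts $\chi$. The $\xi_k$ are independent with means
$\mu_k=\eta\hat q_k/(1-\eta)$, and they determine $\hat\chi$. By
Lemma~\ref{lem:stable},
\[
 P=\sum_k\xi_k\bigl(f_k(\hat\chi)-f_k(\hat\chi_{-k})\bigr),
\]
where $\hat\chi_{-k}$ is the cut obtained by setting $\xi_k=0$. That cut is
independent of $\xi_k$ and equals $\hat\chi$ when $\xi_k=0$. Hence
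\[
 \E[\xi_kf_k(\hat\chi_{-k})]=\mu_k\E[f_k(\hat\chi_{-k})]
 =\frac{\mu_k}{1-\mu_k}\E[(1-\xi_k)f_k(\hat\chi)].
\]
Substituting gives
\begin{equation}\label{eq:pivotal}
 \E[P]=\E\sum_k\frac{\xi_k-\mu_k}{1-\mu_k}\,f_k(\hat\chi)\le4\sqrt m .
\end{equation}
For the inequality, note that the coefficients are independent and centered,
with variances $\mu_k/(1-\mu_k)\le\hat q_k$. On each side the sum runs over an
initial segment, so~\eqref{eq:doob} bounds its mean by $2\sqrt m$. The bound
remains true after the conditioning of this step is removed.

\emph{A good event.}
Let $\mathcal E$ be the event that all of the following hold.
\begin{enumerate}
\item Every block is approved.
\item On each side, the relevant counters and voters have total quantity at
most $4\eta m$, and there are at most $2\eta m$ marked voters.
\item $F'(\hat\chi)\ge24\eta m$.
\end{enumerate}
One block can change $\tilde W_B-\tilde W_S$ by at most $4m/n=800$. So
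condition~1 fails only if $(\tilde W_B-\tilde W_S)/\sqrt m+U$ is within
$800/\sqrt m$ of an integer, which has probability at most $1600/\sqrt m$.
Each variable in condition~2 has mean and variance at most half its stated
bound, so that condition fails with probability $O(1/m)$ by Chebyshev's
inequality. Since $24\eta=0.12<1/6$, Markov's inequality
and~\eqref{eq:nearopt} show that condition~3 fails with probability
$O(1/\sqrt m)$. Thus $\Pr[\mathcal E^c]=O(1/\sqrt m)$.

\emph{The matching.}
Assume $\mathcal E$. Each side has at most $n+2\eta m+1\le4\eta m$ groups, of
total quantity at most $4\eta m$. A group of quantity $w$ removes less than
$w+1$ from its list, and the numbers $w+1$ sum to at most $8\eta m$ on each
side. At $\hat\chi$, the accepting non-pilot users and virtual orders of
either side have quantity at least $F'(\hat\chi)/2\ge12\eta m$, by the formula
for $\Phi$. Each list therefore starts with quantity at least $8\eta m$, and
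every group removes at least its own quantity.

It follows that all approved members of all groups are filled completely.
Quantity is missing from $D^\circ+S^\circ$ only because of groups that end in
an unapproved voter. For such a group, the voter accounts for at most one
unit. The removed orders have quantity less than $w+1$ and trade at least
$w-1$, so the closed users account for at most two more. Hence
$D^\circ+S^\circ$ falls short of the accepting non-pilot quantity by at most
$3P$. By~\eqref{eq:totals},
\[
 V_{M_R}=\Phi(D^\circ,S^\circ,A,C)\ge F'(\hat\chi)-6P .
\]

Outside $\mathcal E$ we use $V_{M_R}\ge0$ and $F'(\hat\chi)\le2m$. Combining
this with~\eqref{eq:nearopt} and~\eqref{eq:pivotal},
\[
 \E[V_{M_R}]\ge F'(\chi^\ast)-2\E[\varepsilon]-6\E[P]-2m\Pr[\mathcal E^c]
 \ge F'(\chi^\ast)-O(\sqrt m).
\]
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:random}]
By Lemma~\ref{lem:cuts}, $K\le V^\ast\le2K+1$. The claim is trivial when
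$V^\ast\le c_0^2$, so we may assume that $K$ exceeds a large absolute
constant. Let $\chi^\ast$ be the cut from part~3 of that lemma, and set
\[
 r_1=\lfloor0.9\sqrt K\rfloor,\qquad r_2=\lceil1.1\sqrt K\rceil .
\]
Write $\hat q(X)$ for the total quantity of a set of orders. Let $X$ be a
fixed set with $\hat q(X)\le4K$, and let $\nu\in\{r_1,r_2\}$. The variable
$\nu\,\hat q(X\cap Z_\nu)$ has mean $\hat q(X)$ and variance at most $4\nu K$.
By Chebyshev's inequality,
\begin{equation}\label{eq:sample}
 |\nu\,\hat q(X\cap Z_\nu)-\hat q(X)|\le K/10
\end{equation}
except with probability $O(1/\sqrt K)$. We apply this to at most four sets on
each side, and assume that all these instances of~\eqref{eq:sample} hold.

\begin{enumerate}
\item Take $\nu=r_1$ and the shortest initial segment of orders, virtual ones
included, of quantity at least $K$. The two segments accept a common cut,
namely one attaining $K$. So $K_{r_1}\ge0.9K/r_1\ge r_1$, and $r\ge r_1$.

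\item Take $\nu=r_2$ and the longest initial segment of orders, virtual ones
included, of quantity at most $K$. At every cut, the accepting orders of at
least one side lie in that side's segment. So $K_{r_2}\le1.1K/r_2<r_2$. Since
$K_\nu$ is nonincreasing in $\nu$, we get $r<r_2$.

\item Take $\nu=r_1$ and the users who accept $\chi^\ast$. As
$Z_r\subseteq Z_{r_1}$, those in the pilot have quantity at most
$(1.1K+1)/r_1\le2r_1\le2r$ on each side. So $\chi^\ast\in\W$ and
$F'(\chi^\ast)\ge F(\chi^\ast)-4r$.

\item Take $\nu=r_2$ and the shortest initial segment of users of quantity
above $3K$, if there is one. As $Z_{r_2}\subseteq Z_r$, its pilot members have
quantity at least $2.9K/r_2>2r_2>2r$. So its last member accepts no cut in
$\W$. Whether or not the segment exists, the relevant users of that side have
quantity at most $3K$.
\end{enumerate}

For large $K$ we now have
\[
 W_B,W_S\le3K\le4r^2\le m\le4r^2+200\le5K,\qquad
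 F'(\chi^\ast)\ge K-4r\ge m/6 .
\]
Lemma~\ref{lem:core} gives a conditional expected volume of at least
$F(\chi^\ast)-O(\sqrt K)\ge V^\ast-O(\sqrt K)$. The pilot draws that we
excluded have probability $O(1/\sqrt K)$ and cost at most
$V^\ast\cdot O(1/\sqrt K)$. The total loss is $O(\sqrt{V^\ast})$, which is
$O(\sqrt{\bar qV^\ast})$ in the original units.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:det}]
All quantities lie in $[1/\gamma,1]$, so every set $X$ of orders satisfies
\begin{equation}\label{eq:strength}
 \hat q(X)=\frac{N_X(1/\gamma)}{\gamma}+\int_{1/\gamma}^1N_X(\tau)\,d\tau
 \le(1+\ln\gamma)\,\sigma(X).
\end{equation}
Adding one order raises the strength by at most one. From $H_{j-1}<0\le H_j$
we get
\[
 \sigma(\mathsf B_j)\le\sigma(\mathsf S_j)\le\sigma(\mathsf S_{j-1})+1,\qquad
 \sigma(\mathsf S_{j-1})<\sigma(\mathsf B_{j-1})\le\sigma(\mathsf B_j)+1 .
\]
So $\sigma(\mathsf B_j)$ and $\sigma(\mathsf S_{j-1})$ are both at most $T+3$.

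The orders accepting any cut are $\mathsf B_i$ and $\mathsf S_i$ for some $i$.
If $i\ge j$, then $\mathsf B_i\subseteq\mathsf B_j$, and otherwise
$\mathsf S_i\subseteq\mathsf S_{j-1}$. By~\eqref{eq:strength},
$K\le(1+\ln\gamma)(T+3)$. Virtual orders trade on at most one side, so
$V_{M_D}\ge T$. Lemma~\ref{lem:cuts} now gives
\[
 V_{M_D}\ge\frac{V^\ast-1}{2(1+\ln\gamma)}-3
 \ge\frac{V^\ast}{2(1+\ln\gamma)}-\frac72 .
\]
\qed
\end{proof}

\section{Upper Bounds on Volume}\label{app:upper}

\begin{proof}[of Theorem~\ref{thm:sqrt}]
Fix an integer $g\ge1$ and let $n=6g^2$. The pool has reserves $(4n,4n)$.
There are $2n$ sellers of type $(3,1)$ and $2n$ buyers. A buyer is \emph{low},
of type $(2,1)$, or \emph{high}, of type $(3,1)$. Let $h\in[n-g,n+g]$ be the
number of high buyers.

At a price of at most $2$ no seller trades, so the volume is at most $2n$.
This is attained at price $2$, since $a(2)=2n$. At a price above $2$ we have
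$Q_S\le Q_B\le h$, and volume $2h$ is attained at price $3$. Therefore
\[
 V^\ast=2\max\{n,h\}\in[12g^2,14g^2].
\]

Consider one outcome under truthful reports. Let $\Delta=V^\ast-V\ge0$, and
let $Y$ indicate that $\pi\le2$. We claim that
\begin{align}
 (3-\pi)z_i&\le Y+\Delta/n
   &&\text{for each high buyer }i,\label{eq:high}\\
 \frac1{2n-h}\sum_{i\text{ low}}(3-\pi)z_i&\ge Y-2\Delta/n .\label{eq:low}
\end{align}
Inequality~\eqref{eq:high} is clear if $z_i=0$ or $\pi\ge3$. If $2<\pi<3$,
then $V\le h$ and $\Delta\ge n$, which suffices. If $\pi\le2$ and $z_i>0$,
then $V\le4n(1-1/\pi)$. Hence $\Delta\ge2n(2-\pi)/\pi\ge n(2-\pi)$, which also
suffices. For~\eqref{eq:low}, low buyers do not trade when $Y=0$. When $Y=1$,
the buyers' unfilled quantity is $2n-V\le\Delta$, and we have $3-\pi\ge1$ and
$2n-h\ge n/2$.

Now choose the set of high buyers uniformly among the sets of size $h$. Let
$\phi_h=\E[Y]$, and let $\ell$ be the largest value of $\E[\Delta]$ over
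$h\in[n-g,n+g]$. Pick a uniformly random high buyer from a random profile with
$h+1$ high buyers. If she reports the low type, she becomes a uniformly random
low buyer in a random profile with $h$ high buyers, and her true utility is
still $(3-\pi)z_i$. Truthfulness, \eqref{eq:high}, and~\eqref{eq:low} give
\[
 \phi_{h+1}+\ell/n\ge\phi_h-2\ell/n .
\]
Summing over $n-g\le h<n+g$ yields
$\phi_{n-g}-\phi_{n+g}\le6g\ell/n=\ell/g$.

At $h=n-g$, an outcome with $Y=0$ loses at least $2g$. At $h=n+g$, an outcome
with $Y=1$ loses at least $2g$. So $\phi_{n-g}\ge1-\ell/(2g)$ and
$\phi_{n+g}\le\ell/(2g)$, and we conclude that $\ell\ge g/2$. Some fixed
profile therefore has expected loss at least $g/2\ge\sqrt{V^\ast}/8$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:detupper}]
Fix $\alpha'\in(0,\alpha)$ and positive integers $L$ and $T$ with
$2(\alpha-\alpha')T\ge\beta$. The pool has reserves $(1,1)$. There are
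$n=\lceil\gamma T\rceil$ buyers, $T$ sellers of type $(1,1)$, and $n$ sellers
of type $(2,1)$. A buyer of \emph{level} $-1$ has type $(1,1/\gamma)$. A buyer
of level $l\in\{0,\dots,L\}$ has type $(2,\gamma^{l/L-1})$. Let $W$ be the
total quantity of the buyers with value $2$.

Matching users at price $1$ or at price $2$ shows that
$V^\ast\ge2\max\{T,W\}$. By the choice of $T$, the mechanism has
$V\ge\alpha'V^\ast$. Sellers trade only at prices of at least $1$, where the
pool does not buy, so $Q_S\le Q_B$. On every such profile we therefore have
\begin{equation}\label{eq:served}
 Q_B\ge\alpha'\max\{T,W\}>0,\qquad\text{and}\qquad
 Q_B\le T+1\ \text{ if }\pi<2 .
\end{equation}

Start with all buyers at level $-1$. Repeatedly choose a trading buyer of
lowest level and raise her level by one, stopping when all trading buyers have
level $L$. The process is finite.

We claim that $\pi<2$ throughout. Initially some buyer trades, so IR gives
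$\pi\le1$. Suppose that a buyer trades $z>0$ at a price $\pi<2$ and is then
promoted. With her new type she could submit her old report, which does not
overstate her quantity, and obtain $(2-\pi)z>0$. By the two WQIC conditions,
her truthful utility is positive. Her value is $2$, so the new price is
below~$2$.

For $l=-1,0,\dots,L$, consider the first time at which all trading buyers have
level at least $l$, and let $W_l$ be the value of $W$ at that time. Thus
$W_{-1}=0$. Before that time only buyers below level $l$ are promoted, so at
that time no buyer is above level $l$. For $l\ge0$, the trading buyers then
have level exactly $l$, and by~\eqref{eq:served} their quantity is at least
$\alpha'\max\{T,W_l\}$. At the corresponding time for $l-1$, each of them had
level at most $l-1$. No buyer's contribution to $W$ ever decreases, so
\[
 W_l-W_{l-1}\ge\delta_l\,\alpha'\max\{T,W_l\},\qquad
 \delta_0=1,\quad\delta_l=1-\gamma^{-1/L}\ \ (l\ge1).
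\]
Also $W_L\le(T+1)/\alpha'$ by~\eqref{eq:served}. Consequently
\[
 \alpha'\bigl(1+L(1-\gamma^{-1/L})\bigr)
 \le\sum_{l=0}^L\frac{W_l-W_{l-1}}{\max\{T,W_l\}}
 \le\int_0^{W_L}\frac{dy}{\max\{T,y\}}
 \le1+\ln\frac{T+1}{\alpha'T}.
\]
Letting $T\to\infty$, then $L\to\infty$, and then $\alpha'\to\alpha$ gives
$\alpha(1+\ln\gamma)\le1+\ln(1/\alpha)$. If $\alpha\le1/(1+\ln\gamma)$, the
last claim of the theorem is immediate. Otherwise
$\ln(1/\alpha)<\ln(1+\ln\gamma)$, and the claim follows by substitution.
\qed
\end{proof}

\end{document}
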